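# Sharp conservativeness bounds for IQC analysis of acyclic networks with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The link-uncertainty margin certified by integral quadratic constraints (IQCs) is compared with the true margin of a nominally stable network. The agents are linear time-invariant (LTI), and each scalar link has an independent gain-bounded LTI perturbation. If the graph is a tree and each agent has a single output, then frequency-dependent diagonal multipliers recover the true margin up to an absolute constant, whatever the size, degrees and dynamics. If agents may send different signals to different neighbours, then the worst-case ratio of the two margins on a tree of bounded degree has exact order $\sqrt{\sigma}$, where $\sigma$ is the Strahler number of the tree. The lower bound holds against all agent-wise multipliers, and comes from a network built on a Siegel disc.

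## I. Introduction

Scalable robustness certificates for networks are commonly derived from the IQC theorem [1]; see, e.g., [2], [3]. For networks with uncertain links, Mariano, Kao and Cantoni [4] extend [5] by decomposing a monolithic IQC certificate over partitions of the graph. Their measure of conservativeness is the loss relative to the monolithic certificate. That certificate is itself only sufficient, so its distance from the true stability margin remains to be determined. In the terminology of [6], this loss is induced by the method and not by a lack of information.

For gain-bounded perturbations with arbitrary time variation, constant multipliers are lossless [7]. For LTI perturbations, the question concerns the gap between the structured singular value and its convex upper bound. There is no gap for three uncertainties [8], or for positive systems [9]. In general, however, the gap is unbounded [10], [11]. These results leave open whether the certified margin of a large network bears any relation to the true one, even if the network is acyclic.

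The question is settled here for trees with LTI agents, scalar links and gain-bounded LTI link perturbations.

- For the single-output agents considered in [4], the ratio of the two margins is bounded by an absolute constant on all trees (Theorem 2).
- For multi-output agents, the worst-case ratio on every tree of bounded degree has order $\sqrt{\sigma}$ (Corollary 1). The Strahler number $\sigma$ counts nested levels of branching. It is $1$ for a chain, and about $\log_2 n$ for a complete binary tree with $n$ vertices.
- Acyclicity cannot be dropped from the first statement. With single-output agents, the ratio can grow at least as fast as $\sqrt{\log n}$ on outerplanar graphs (Theorem 3).

The upper bounds compare two recursions along the tree. One propagates scalar value sets, as in [12]. The other propagates matrix-valued perturbations, which describe the convex bound [13]. The new step is to measure the second recursion in coordinates supplied by the Riemann maps of the first. A radius $T$ then grows by only $O(T^3)$ per Strahler level, and not at all at a single-output junction. The lower bound attains this cubic growth while Siegel's theorem [14] confines the scalar value sets. The use of logarithmic convexity to control a tree recursion is borrowed from work on zeros of partition functions [15].

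Section II collects preliminaries, and Section III defines the model and margins. The bounds are proved in Section IV and illustrated in Section V. Technical lemmas are in the Appendix.

## II. Preliminaries

### A. Basic notation

The open unit disc is $\mathbb D$, the imaginary unit is $\jmath$, and $X[E,F]$ is the submatrix of $X$ with rows in $E$ and columns in $F$. A transfer matrix is *stable* if it is real-rational and proper, with no poles in the closed right half-plane.

A block-diagonal matrix $Z=\bigoplus_i Z_i$ is *scalar* if each $Z_i\in\mathbb C$, in which case it is identified with a vector. It is *matrix-valued* if the $Z_i$ are square matrices of a common size $r$, in which case any coefficient matrix $X$ acts as $X\otimes I_r$. Given a square matrix $A$, vectors $b,c$, and $\alpha\in\mathbb C$, write
$$
\varphi(Z):=c^\top Z(I-AZ)^{-1}b,\qquad M_\alpha(Y):=Y(I-\alpha Y)^{-1}. \tag{1}
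$$
The map $\varphi$ is *well defined* at $Z$ if $I-AZ$ is invertible. It is unchanged by a diagonal similarity of $(A,b,c)$. The inverse of $M_\alpha$ is $M_{-\alpha}$.

### B. Structured singular values

For $G\in\mathbb C^{k\times k}$, let $1/\mu(G)$ be the infimum of $\|\Delta\|$ over scalar $\Delta$ with $I-G\Delta$ singular. Let $\bar\mu(G):=\inf\|DGD^{-1}\|$, over positive diagonal $D$. The following facts are essentially known [7], [10], [13]. A proof is included in the Appendix.

**Lemma 1.** *Let $G,A\in\mathbb C^{k\times k}$ and $t>0$.*

1. *$t\bar\mu(G)<1$ if, and only if, $I-G\Delta$ is invertible for all matrix-valued $\Delta$ with $\|\Delta\|\le t$.*
2. *$\bar\mu(G)\le\sqrt k\,\mu(G)$.*
3. *Suppose $\varphi$ is well defined with $|\varphi(z)|\le\eta$ for scalar $\|z\|\le r$. Then it is well defined with $\|\varphi(Z)\|\le\eta\sqrt{k+1}$ for matrix-valued $\|Z\|\le r/\sqrt{k+1}$.*

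### C. Holomorphic functions

Let $\mathcal S$ be the class of injective holomorphic maps $F(z)=z+\alpha z^2+\cdots$ on $\mathbb D$. Three classical results are used.

- **Koebe and Bieberbach** [16]. If $F\in\mathcal S$, then $|\alpha|\le2$ and $F(\mathbb D)\supset\frac14\mathbb D$. Moreover, $|F|\le2$ and $|F'|\le12$ for $|z|\le\frac12$.
- **Wiener** [17]. If $|\sum_{l\ge0} g_lz^l|\le1$ on $\mathbb D$, then $|g_l|\le1-|g_0|^2$ for all $l\ge1$.
- **Siegel** [14]. For $\lambda=e^{\jmath\pi(\sqrt5-1)}$, there is a holomorphic $\chi(z)=z+O(z^2)$ near $0$ such that $\chi(\lambda z)=\lambda\chi(z)+\chi(z)^2$.

The *hull* $\widehat K$ of a compact set $K\subset\mathbb C$ is the union of $K$ and the bounded components of its complement. It equals the polynomial hull of $K$, and the components of its interior are simply connected.

### D. Graphs

Throughout, $\mathscr G$ is a simple connected graph with $n\ge2$ vertices. In a rooted tree, each leaf has *Strahler number* $1$. Any other vertex has the largest number among its children, increased by one if two or more children attain it.

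For a tree $\mathscr G$, let $\sigma(\mathscr G)$ be the least Strahler number of the root, over all choices of root. By induction, $\mathscr G$ contains a subdivision of the complete binary tree of height $\sigma(\mathscr G)-1$. Hence $\sigma(\mathscr G)\le\log_2(n+1)$.

## III. Network modelling and stability margins

### A. A motivating network

Place a mass at each vertex of a tree, and couple neighbours by virtual springs and dampers. The positions then satisfy $x_i=\sum_jh_{ij}(s)x_j$, where $j$ runs over the neighbours of $i$. Each agent transmits the one signal $x_i$ to all of its neighbours. The chain in [4] is a special case. A constant delay $\tau$ changes the frequency response of an ideal link by at most $\tau|\omega|$, so it is covered by a gain-bounded perturbation with weight $s$.

### B. Uncertain links and IQC certificates

Each edge of $\mathscr G$ carries two scalar links, one in each direction. The set of links is $\mathcal L$. Agent $i$ is a proper real-rational matrix $H_i$ from the links entering $i$ to those leaving $i$. It may be unstable and of any order. The agent is *single-output* if all rows of $H_i$ coincide.

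Let $H$ be the $\mathcal L\times\mathcal L$ matrix whose $(e,f)$ entry is the corresponding entry of $H_i$ when $f$ enters and $e$ leaves the same agent $i$, and zero otherwise. Link $e$ has transfer function $1+\delta_eW_e$, with $W_e$ a given real-rational weight. With $W:=\bigoplus_eW_e$ and $\Delta:=\bigoplus_e\delta_e$, the network is
$$
y=H(y+w),\qquad v=Wy,\qquad w=\Delta v .
$$
Thus $v=Gw$, where
$$
G:=W\big((I-H)^{-1}-I\big). \tag{2}
$$

**Assumption 1.** Both $(I-H)^{-1}$ and $G$ are stable.

Call $\Delta$ *$\gamma$-admissible* if every $\delta_e$ is stable with $\|\delta_e\|_\infty\le\gamma$. The *true margin* $\gamma_{\rm true}$ is the supremum of those $\gamma$ for which $(I-G\Delta)^{-1}$ is stable for all $\gamma$-admissible $\Delta$. By the small-$\mu$ theorem [18, Ch. 11],
$$
1/\gamma_{\rm true}=\sup_{\omega\in[0,\infty]}\mu(G(\jmath\omega)). \tag{3}
$$

Let $v_i,w_i$ collect the components of $v,w$ on the links leaving agent $i$. The *certified margin* $\gamma_{\rm iqc}$ is the supremum of those $\gamma$ for which there exist $\epsilon>0$ and bounded self-adjoint multipliers $\Pi_i$ such that, for all signals in $\mathbf L_2$,
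$$
\langle(v_i,w_i),\Pi_i(v_i,w_i)\rangle\ge0\quad\text{if } w=\Delta v \text{ with $\Delta$ $\gamma$-admissible}, \tag{4}
$$
$$
\textstyle\sum_i\langle(v_i,w_i),\Pi_i(v_i,w_i)\rangle\le-\epsilon\|w\|^2\quad\text{if } v=Gw. \tag{5}
$$
This is the monolithic certificate of [4], optimized over all multipliers. Finally, let $1/\gamma_{\rm diag}:=\sup_{\omega\in[0,\infty]}\bar\mu(G(\jmath\omega))$. Then
$$
\gamma_{\rm diag}\le\gamma_{\rm iqc}\le\gamma_{\rm true}. \tag{6}
$$
The second inequality is the IQC theorem [1]. For the first, take $\gamma<\gamma_{\rm diag}$. At each frequency some positive diagonal $\Phi$ satisfies $\gamma^2G^*\Phi G\prec\Phi$. By compactness, $\Phi$ can be chosen piecewise constant in $|\omega|$ with a uniform gap. The multiplier $\gamma^2\Phi\oplus(-\Phi)$ then satisfies (4) and (5).

**Remark 1.** In [4], the entries of $v_i$ are equal, and $\Pi_i$ acts on their common value. The results below also hold under that convention. The upper bounds use only diagonal multipliers, and the lower bounds invoke (4) only for $v_i$ of the form produced by agent $i$.

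## IV. Main results

### A. Matrices with rank-one cuts

A *cluster tree* for $G\in\mathbb C^{E\times E}$ is a rooted tree with leaf set $E$ that has the following property. For each node $v$, the set $E_v$ of leaves below $v$ satisfies
$$
\operatorname{rank}G[E_v,E\setminus E_v]\le1,\qquad \operatorname{rank}G[E\setminus E_v,E_v]\le1 . \tag{7}
$$
A node $v$ is *reciprocal* if it has exactly two children, with leaf sets $E_1$ and $E_2$, and
$$
G_{ge}G_{e'f}G_{f'g'}=G_{gf}G_{f'e}G_{e'g'} \tag{8}
$$
for all $e,e'\in E_1$, $f,f'\in E_2$ and $g,g'\notin E_v$.

For an integer $\sigma\ge1$, a *$\sigma$-grading* assigns a grade $\ell(v)\in\{0,\dots,\sigma\}$ to each node. Grades must be non-decreasing towards the root, and each non-reciprocal node may have at most one child of its own grade.

**Theorem 1.** *Suppose $G$ has a cluster tree with a $\sigma$-grading and at most $d$ children per node. Then*
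$$
\bar\mu(G)\le C_d\sqrt\sigma\,\mu(G),
$$
*where $C_d$ depends only on $d$ and is bounded by a polynomial in $d$.*

*Proof.* Let $\Lambda\ge1$ be the constant of Lemma 4 in the Appendix, and set $t:=1/(32\Lambda\sqrt{d\sigma})$. By homogeneity and Lemma 1, it suffices to assume $\mu(G)<1$ and to show that $I-G\Delta$ is invertible for matrix-valued $\|\Delta\|\le t$.

Principal submatrices inherit all hypotheses, upon deleting leaves and empty nodes, and splicing out nodes with one child. By a permutation to block-triangular form, $G$ can therefore be taken irreducible, with at least two children at each internal node. The case $|E|=1$ is trivial.

*Step 1: the recursion.* For a non-root node $v$, both blocks in (7) are non-zero. Let $\mathbf b_v$ span the column space of the first, and $\mathbf c_v^\top$ the row space of the second. With $G_v:=G[E_v,E_v]$ and $\Delta_v:=\bigoplus_{e\in E_v}\Delta_e$, define
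$$
f_v(\Delta):=\mathbf c_v^\top\Delta_v(I-G_v\Delta_v)^{-1}\mathbf b_v .
$$
Label the children of an internal node $v$ by $i=1,\dots,k$. By (7), there are scalars $A_{ij}$ such that $G[E_i,E_j]=A_{ij}\mathbf b_i\mathbf c_j^\top$ for $i\ne j$. Set $A_{ii}:=0$. If $v$ is not the root, then also $\mathbf b_v=(b_i\mathbf b_i)_i$ and $\mathbf c_v=(c_i\mathbf c_i)_i$ for some scalars $b_i,c_i$.

Suppose each $I-G_i\Delta_i$ is invertible, and let $R:=\bigoplus_if_i(\Delta)$. Block elimination shows that $I-G_v\Delta_v$ is invertible exactly when $I-AR$ is. In that case, for non-root $v$,
$$
f_v(\Delta)=\varphi(R), \tag{9}
$$
with $\varphi$ as in (1). At a non-root reciprocal node, (8) reduces to $c_1A_{12}b_2=c_2A_{21}b_1$.

*Step 2: conformal coordinates.* The scalar function $f_v$ is not constant. Indeed, irreducibility gives a path in the digraph of $G_v$ from the support of $\mathbf b_v$ to that of $\mathbf c_v$. The vertices of a shortest such path are ordered by their distance from the former set. Hence no other walk contributes to its monomial in the power series of $f_v$.

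Let $K_v$ be the image under $f_v$ of the closed scalar unit polydisc. By the open mapping theorem, $0$ is interior to $K_v$. Let $\Omega_v$ be the component of the interior of $\widehat K_v$ that contains $0$. After rescaling $\mathbf b_v$, the Riemann mapping theorem gives $\Omega_v=F_v(\mathbb D)$ for some $F_v(z)=z+\alpha_vz^2+\cdots$ in $\mathcal S$. At a leaf $e$, take $\mathbf b_e=\mathbf c_e=1$, so that $F_e=f_e=M_{G_{ee}}$.

Since $\mu(G)<1$, the matrix $I-Ax$ is invertible for $x\in\prod_iK_i$. By Lemma 3 in the Appendix, it is invertible on $\prod_i\widehat K_i$, and for non-root $v$, the map $\varphi$ sends this set into $\widehat K_v$. The set $\varphi(\prod_i\Omega_i)$ is open and connected, and contains $0$. It therefore lies in $\Omega_v$.

*Step 3: induction.* Let $T_\ell:=t(1+\ell/\sigma)\le2t$, and fix matrix-valued $\|\Delta\|\le t$. The claim is that, for each non-root $v$, the matrix $I-G_v\Delta_v$ is invertible and
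$$
f_v(\Delta)=M_{\alpha_v}(Z_v)\quad\text{with}\quad\|Z_v\|\le T_{\ell(v)} . \tag{10}
$$
At a leaf, take $Z_e=\Delta_e$. Multiplying $\mathbf b_i$ by a unimodular number does not affect (10), so at an internal node it can be assumed that $b_ic_i\ge0$.

Apply Lemma 4 with $T=T_{\ell(v)}$. Its case (b) covers reciprocal nodes. At any other node, all children but at most one satisfy $\|Z_i\|\le T-t/\sigma\le T-\Lambda T^3$, so case (a) applies. With (9), this proves (10).

At the root, $I-Ax$ is invertible for scalar $\|x\|<\frac14$, by Step 2 and Koebe's theorem. Thus $\bar\mu(A)\le4\sqrt d$ by Lemma 1. From (10), $\|R\|\le2t/(1-4t)<1/(4\sqrt d)$. Hence $I-AR$ is invertible, and so is $I-G\Delta$. ∎

### B. Upper bounds for acyclic networks

**Theorem 2.** *Let $\mathscr G$ be a tree, and let Assumption 1 hold.*

1. *If all agents are single-output, then $\gamma_{\rm true}\le C_2\,\gamma_{\rm diag}$, where $C_2$ is an absolute constant.*
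2. *If all degrees are at most $d$, with $d\ge2$, then $\gamma_{\rm true}\le C_d\sqrt{\sigma(\mathscr G)}\,\gamma_{\rm diag}$.*

*Proof.* By (3) and Theorem 1, it suffices to give a graded cluster tree for each $G(\jmath\omega)$. Choose a root that attains $\sigma(\mathscr G)$. Let $E_j^0$ be the set of links with both ends in the subtree rooted at agent $j$. If $j$ has parent $i$, put
$$
E_j^1:=E_j^0\cup\{j\to i\},\qquad E_j^2:=E_j^1\cup\{i\to j\}.
$$
Then $E_i^0$ is the disjoint union of the sets $E_j^2$ over the children $j$ of $i$. With empty sets omitted, these unions define a rooted tree with leaf set $\mathcal L$.

For part 2, give leaves the grade $0$, and give $E_j^0,E_j^1,E_j^2$ the Strahler number of $j$. This is a $\sigma(\mathscr G)$-grading. For each of these sets, each of the two off-diagonal blocks of $H$ is supported on a single row or column, indexed by $i\to j$ or $j\to i$. So $H$ satisfies (7).

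For part 1, form each $E_i^0$ by successive unions of two sets. For each partial union, the off-diagonal blocks of $H$ are supported on the rows of links leaving $i$. These rows are equal, so $H$ again satisfies (7).

Now consider $(zI-H(s))^{-1}$, with $s$ not a pole and $|z|$ large. By the block inversion formula, each of its off-diagonal blocks has the same rank as the corresponding block of $H(s)$. Hence it satisfies (7).

In part 1, it also satisfies (8) at each union formed at agent $i$. To see this, partition $\mathcal L$ according to the branches of $\mathscr G$ at $i$, including the branch through its parent. Removing the rows of links leaving $i$ makes $H$ block diagonal for this partition, and the removed part has rank at most one. So, outside the diagonal blocks, $(zI-H)^{-1}$ agrees with a matrix of rank at most one. This gives (8), whose two sides involve the same rows and columns.

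Conditions (7) and (8) are polynomial identities in the off-diagonal entries, and they are preserved by row scaling. By analytic continuation to $z=1$, they hold for $G$ in (2), and hence for every $G(\jmath\omega)$. This proves part 2. In part 1, each node has at most two children, and each non-reciprocal node has at most one non-leaf child. Grading leaves by $0$ and all other nodes by $1$ completes the proof. ∎

**Remark 2.** The certificate in Theorem 2 can be split over single agents without further loss, at each frequency where $H$ and $W$ are finite. This is an instance of chordal decomposition [2]. The inequality $\gamma^2G^*\Phi G\prec\Phi$ is equivalent to
$$
(I-H)^*\Phi(I-H)-\gamma^2(WH)^*\Phi WH=\textstyle\sum_iQ_i\succ0,
$$
where $Q_i$ involves only agent $i$ and its incident links. Subtract a small multiple of the identity on these links from each $Q_i$. Let $\Theta_j$ be the Schur complement, onto the two links joining $j$ to its parent, of the sum of these reduced forms over the subtree of $j$. With $\Theta=0$ at the root, the original forms satisfy
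$$
\textstyle Q_i-\Theta_i+\sum_{j\text{ child of }i}\Theta_j\succ0
$$
on the links incident to $i$. Conversely, these inequalities add up to the one above. Thus, neighbours need only share one frequency-dependent $2\times2$ matrix.

### C. Matching lower bounds

The next lemma gives a recursion that stays bounded for scalars, but amplifies perturbations of two-dimensional vectors.

**Lemma 2.** *There are absolute constants $\tau,\rho>0$ with the following property. For each $N\ge1$, there exist $a_0,\dots,a_N,b_0,\dots,b_{N-1}\in\mathbb C$ and $0<\tau_0<\dots<\tau_N=\tau$, with $\tau_0\le N^{-1/2}$, such that:*

1. *If $\mathcal X_0:=\{x:|x-a_0|\le3\rho\}$ and $\mathcal X_{k+1}:=\{xx'+b_k:x,x'\in\mathcal X_k\}$, then $|x-a_N|\le\tau/2$ for all $x\in\mathcal X_N$.*
2. *Call $(u,v)\in\mathbb C^2\times\mathbb C^2$ a $k$-pair if $u\neq0$ and $v-a_ku$ is orthogonal to $u$, with norm $\tau_k\|u\|$. For each $(k+1)$-pair $(u,v)$, there are $k$-pairs $(u,u')$ and $(u',u'')$ with $v=u''+b_ku$.*

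*Proof.* Take $\lambda$ and $\chi$ from Siegel's theorem. Set $a_*:=\lambda/2$, $b_*:=a_*-a_*^2$ and $\beta:=-\lambda^2/(1-\lambda)$. Define
$$
a_k:=a_*+\beta\tau_k^2,\qquad\tau_{k+1}:=2|a_k|\tau_k,\qquad b_k:=a_{k+1}-\vartheta_k^2(|a_k|^2-\tau_k^2),
$$
where $\vartheta_k:=a_k/|a_k|$. Since $\operatorname{Re}(\lambda/(1-\lambda))=-\frac12$,
$$
\tau_{k+1}=\tau_k\Big|1-\frac{2\lambda\tau_k^2}{1-\lambda}\Big|\ge\tau_k(1+\tau_k^2). \tag{11}
$$
Fix a small $\tau\le\frac12$, and choose $\tau_0$ by continuity so that $\tau_N=\tau$. By (11), $\tau_{k+1}^{-2}\le\tau_k^{-2}-1$, so $\tau_0\le N^{-1/2}$. Also $\tau_{k+1}^2-\tau_k^2\ge2\tau_k^4$, so $\sum_{k<N}\tau_k^4\le\tau^2/2$. The choice of $\beta$ gives
$$
b_k-b_*=\big((1-\lambda)\beta+\lambda^2\big)\tau_k^2+O(\tau_k^4)=O(\tau_k^4).
$$
Therefore $\sum_k|b_k-b_*|=O(\tau^2)$, uniformly in $N$.

For part 1, let $S_r:=\{a_*+\chi(z):|z|\le r\}$. For all sufficiently small $r$, the image of $\{|z|\le r\}$ under $\log(1+\chi/a_*)$ is convex, because this map has non-zero derivative at $0$. So any product of two points of $S_r$ is the square of a point of $S_r$. Moreover, $(a_*+\chi(z))^2+b_*=a_*+\chi(\lambda z)$. Hence
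$$
x,x'\in S_r\ \Longrightarrow\ xx'+b_*\in S_r .
$$
For small $r$ and $\epsilon$, the set $S_r$ lies within $2r$ of $a_*$, and its closed $\epsilon$-neighbourhood lies in $S_{r+2\epsilon}$. By induction, $\mathcal X_N\subset S_r$ with $r=6\rho+O(\tau^2)$. Thus $|x-a_N|\le12\rho+O(\tau^2)$ on $\mathcal X_N$. It suffices to take $\rho=\tau/48$ and $\tau$ small.

For part 2, write $v-a_{k+1}u=\tau_{k+1}\vartheta_k^2u^\perp$, where $u^\perp$ is orthogonal to $u$ and has the same norm. Put
$$
u':=\vartheta_k(|a_k|u+\tau_ku^\perp),\qquad u'':=a_ku'+\tau_k\vartheta_k^2(|a_k|u^\perp-\tau_ku).
$$
Then $(u,u')$ and $(u',u'')$ are $k$-pairs, and
$$
u''=\vartheta_k^2(|a_k|^2-\tau_k^2)u+\tau_{k+1}\vartheta_k^2u^\perp=v-b_ku .\qquad∎
$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for each $h\ge2$, networks satisfying Assumption 1 with $W=I$ and*
$$
\gamma_{\rm true}\ge c\sqrt h\,\gamma_{\rm iqc},\qquad 0<\gamma_{\rm iqc}<\infty,
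$$
*exist in each of the following settings:*

1. *with multi-output agents, on any graph that contains a subdivision of the complete binary tree of height $h$;*
2. *with stable single-output agents, on an outerplanar graph with $3\cdot2^h$ vertices.*

*Proof.* Apply Lemma 2 with $N=h-1$. Realize each $a_k$ and $b_k$ as the value at $s=\jmath$ of a stable transfer function, denoted by the same symbol. Real combinations of $1$ and $(1-s)/(1+s)$ suffice. Let $B(s):=\varepsilon s/(s^2+\varepsilon s+1)$, so that $B(\jmath)=1=\|B\|_\infty$. The constants $K\geq 1$ and $\varepsilon>0$ are chosen below.

*Construction.* Define modules recursively.

- A *$0$-module* sends its input $u$ to an echo agent, which returns what it receives. If the signal that comes back is $r$, the module outputs $a_0u+K(r-u)$.
- A *$(k+1)$-module* passes its input $u$ through two $k$-modules in series, and adds $b_ku$ to the result.

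Take two $N$-modules, with inputs $u_1,u_2$ and outputs $o_1,o_2$. Close the loop by
$$
u_2=o_1-a_Nu_1,\qquad u_1=\tau^{-2}B\,(o_2-a_Nu_2). \tag{12}
$$

For part 1, shorten the terminal paths of the subdivision so that each leaf is adjacent to a branch vertex. The leaves are the echo agents, and their parents form the outputs of the $0$-modules. Each branch vertex at height $k\le N$ implements a $k$-module by exchanging signals with its two children. The root implements (12), which defines a proper agent because $B$ is strictly proper. Subdivision vertices relay signals in both directions. All remaining agent entries are zero.

For part 2, use one agent for each echo, each module output, and each of $u_1,u_2$. There are $3\cdot2^{N+1}$ such agents, all stable and single-output. In the order of signal flow, they form a Hamiltonian cycle. The remaining edges join the input of each module to its output, and $u_1$ to $u_2$. These chords do not cross, so the graph is outerplanar.

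*The true margin.* Write each link gain as $1+\zeta_e/K$, with $\|\zeta_e\|_\infty\le\rho$. Every block in the above description is stable, and every loop passes through $B$. The loop gain is $BL$, where $L$ is a polynomial in the $\zeta_e$, in $1/K$, and in the functions $a_k,b_k$.

Consider $\omega=1$ and $1/K=0$. The gain of a $0$-module is $a_0$ plus at most three terms $\pm\zeta_e$. So each $k$-module has gain in $\mathcal X_k$, and Lemma 2 gives $|L|\le\tau^{-2}(\tau/2)^2=\frac14$.

By uniform continuity, $K$ can be fixed so large that $|L|\le\frac12$ in a neighbourhood of $\omega=1$, for all $|\zeta_e|\le\rho$. Outside this neighbourhood $L$ is uniformly bounded, and $B\to0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, therefore, $\|BL\|_\infty\le\frac12$. The small-gain theorem yields Assumption 1 and $\gamma_{\rm true}\ge\rho/K$.

*The certified margin.* Let $\gamma_0:=\tau_0/K$. A $\mathbb C^2$-valued solution of the network equations at $s=\jmath$ is built as follows. With $e_1,e_2$ orthonormal, set
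$$
u_1=e_1,\quad o_1=a_Ne_1+\tau e_2,\quad u_2=\tau e_2,\quad o_2=a_Nu_2+\tau^2e_1 .
$$
Then (12) holds, and $(u_1,o_1)$ and $(u_2,o_2)$ are $N$-pairs. Repeated use of Lemma 2 assigns a $0$-pair $(u,o)$ to each $0$-module. Realize it by injecting $w_e=(o-a_0u)/K$ on the link $e$ that returns the echo, and set $w=0$ on all other links. On each such link, $w_e$ is orthogonal to $v_e=u$, and $\|w_e\|=\gamma_0\|v_e\|$.

The two coordinates give vectors $w^1,w^2\in\mathbb C^{\mathcal L}$, not both zero, with $v^l=G(\jmath)w^l$. For each agent, consider the matrix $\sum_l(v_i^l,w_i^l)(v_i^l,w_i^l)^*$. At an echo agent, the orthogonality shows that this is the average of the two matrices obtained with $w_e^l=\pm\gamma_0v_e^l$. At any other agent, $w_i^l=0$.

Suppose (4) and (5) hold for some $\gamma\ge\gamma_0$. Both extend to complex signals by adding real and imaginary parts. Let $g_T(t):=T^{-1/2}e^{\jmath t}$ on $[0,T]$, and zero elsewhere. The value of the quadratic form of $\Pi_i$, summed over the signals $g_T(v_i^l,w_i^l)$, depends linearly on the matrix just considered. Since the constants $0,\pm\gamma_0$ are admissible, (4) gives
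$$
\textstyle\sum_l\sum_i\langle g_T(v_i^l,w_i^l),\Pi_i\,g_T(v_i^l,w_i^l)\rangle\ge0 .
$$
On the other hand, $\|G(g_Tw^l)-g_Tv^l\|\to0$ as $T\to\infty$. So (5) bounds the same sum above by $-\epsilon\sum_l\|w^l\|^2+o(1)$, a contradiction.

Hence $\gamma_{\rm iqc}\le\tau_0/K$, while $\gamma_{\rm iqc}>0$ by (6). The ratio of the margins is at least $\rho/\tau_0\ge\rho\sqrt{h-1}$. ∎

Let $\Gamma(\mathscr G)$ be the least constant such that $\gamma_{\rm true}\le\Gamma(\mathscr G)\gamma_{\rm iqc}$ for all networks on $\mathscr G$ that satisfy Assumption 1, with multi-output agents allowed.

**Corollary 1.** *There is an absolute constant $c>0$ such that every tree with degrees at most $d$, where $d\ge2$, satisfies*
$$
c\sqrt{\sigma(\mathscr G)}\le\Gamma(\mathscr G)\le C_d\sqrt{\sigma(\mathscr G)} .
$$

*Proof.* The upper bound follows from Theorem 2 and (6). For $\sigma(\mathscr G)\ge3$, the lower bound is Theorem 3 with $h=\sigma(\mathscr G)-1$. Otherwise it follows from $\Gamma(\mathscr G)\ge1$. ∎

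**Remark 3.** Each partitioned certificate in [4] implies the monolithic one, so Theorem 3 applies to every partition. Theorem 2 concerns the monolithic certificate with frequency-dependent multipliers. It does not bound the further loss caused by the decomposition in [4], or by a restriction to constant multipliers.

## V. Examples and conclusion

Consider the mass-spring-damper network of Section III-A under Assumption 1. Against gain-bounded LTI link perturbations, diagonal multipliers certify a fixed fraction of its true margin. That fraction is the same for every tree and all parameter values.

With multi-output agents, the loss remains bounded on chains, where $\sigma=1$, and on bounded-degree trees formed from a trunk and unbranched laterals, where $\sigma\le2$. On complete binary trees, its worst case has order $\sqrt{\log n}$. In general, a family of bounded-degree trees has uniformly bounded loss exactly when its Strahler numbers are bounded.

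The constants have not been optimized, and the sharp dependence on the degree is not determined. The upper bounds do not address vector-valued links, or restricted time-varying classes such as sample-and-hold links.

## Appendix

*Proof of Lemma 1.* If $t\bar\mu(G)<1$, then invertibility follows by scaling and the small-gain argument.

Suppose instead that $t\bar\mu(G)\ge1$. Then no positive diagonal $\Phi$ makes $\Phi-t^2G^*\Phi G$ positive definite. By separation, there is a non-zero $X=UU^*$ with $X_{ee}\le t^2(GXG^*)_{ee}$ for all $e$. So row $e$ of $U$ is the image of row $e$ of $GU$ under a matrix of norm at most $t$. These matrices make $I-G\Delta$ singular, which proves part 1.

For part 2, take $t=1/\bar\mu(G)$, and let $w=Ug$ with $g$ a standard complex Gaussian vector. The form $|w_e|^2-kt^2|(Gw)_e|^2$ has the distribution of $p|g_1|^2-q|g_2|^2$, where $0\le p\le X_{ee}$ and $q-p\ge(k-1)X_{ee}$. If $p>0$, it is positive with probability $p/(p+q)\le1/(k+1)$. Otherwise it is never positive. Hence some $w\ne0$ satisfies $|w_e|\le t\sqrt k\,|(Gw)_e|$ for all $e$. This gives $\mu(G)\ge1/(t\sqrt k)$.

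For part 3, let $\eta'>\eta$ and $S:=\left[\begin{smallmatrix}0&c^\top\\ b&A\end{smallmatrix}\right]$. Since
$$
\det\big(I-S(z_0\oplus z)\big)=\det(I-Az)\,\big(1-z_0\varphi(z)\big),
$$
the matrix $S\big((1/\eta')\oplus rI\big)$ has $\mu<1$. By parts 1 and 2, $I-S(Z_0\oplus Z)$ is invertible whenever $\|Z_0\|\le1/(\eta'\sqrt{k+1})$ and $\|Z\|\le r/\sqrt{k+1}$. Taking $Z_0=0$ shows that $\varphi(Z)$ is well defined. Then $I-\varphi(Z)Z_0$ is invertible for all such $Z_0$, so $\|\varphi(Z)\|<\eta'\sqrt{k+1}$. ∎

**Lemma 3.** *Let $A$ have zero diagonal, and let $K_1,\dots,K_k\subset\mathbb C$ be compact connected sets containing $0$. If $I-Ax$ is invertible on $\prod_iK_i$, then it is invertible on $\prod_i\widehat K_i$. Moreover, $\varphi(\prod_i\widehat K_i)$ lies in the hull of $\varphi(\prod_iK_i)$.*

*Proof.* Write $\det(I-Ax)=D_0(x')-x_1D_1(x')$, where $x'=(x_2,\dots,x_k)$ ranges over the connected set $\prod_{i\ge2}K_i$. Here $D_0\ne0$, because $0\in K_1$. The root $D_0/D_1$ is thus a continuous map into the Riemann sphere that avoids $K_1$. It equals $\infty$ at $x'=0$, because $A_{11}=0$. So it avoids $\widehat K_1$.

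Since $\widehat K_1$ is also compact and connected, the argument can be repeated for each coordinate. The last assertion follows by applying the maximum principle, one coordinate at a time, to polynomials in $\varphi$. ∎

**Lemma 4.** *For each $d$ there is a constant $\Lambda\ge1$, bounded by a polynomial in $d$, with the following property. Let $2\le k\le d$, let $A\in\mathbb C^{k\times k}$ have zero diagonal, and suppose $p_i:=b_ic_i\ge0$. Let $F,F_1,\dots,F_k\in\mathcal S$ have second coefficients $\alpha,\alpha_1,\dots,\alpha_k$. Suppose $\varphi$ is well defined on $\prod_iF_i(\mathbb D)$, with values in $F(\mathbb D)$.*

*Let $Z$ be matrix-valued with $\|Z\|\le T\le1/\Lambda$, and assume either*

- *(a) $\|Z_i\|\le T-\Lambda T^3$ for all $i$, with at most one exception; or*
- *(b) $k=2$ and $c_1A_{12}b_2=c_2A_{21}b_1$.*

*Then $\varphi$ is well defined at $R=\bigoplus_iM_{\alpha_i}(Z_i)$, and $\varphi(R)=M_\alpha(Y)$ for some $\|Y\|\le T$.*

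*Proof.* Implied constants are bounded by polynomials in $d$, and "small" means below the reciprocal of such a polynomial. Order the indices so that $p_1$ is largest, and set
$$
\nu:=1-\textstyle\sum_ip_i,\qquad\kappa:=1-p_1,\qquad q_i:=p_i+\nu .
$$

*Step 1: scalar estimates.* The map
$$
\psi(z):=F^{-1}\big(\varphi(F_1(z_1),\dots,F_k(z_k))\big)
$$
sends $\mathbb D^k$ into $\mathbb D$ and vanishes at $0$. Let $\psi_l$ be its homogeneous parts, so that $\psi_1(z)=\sum_ip_iz_i$. Schwarz's lemma gives $\nu\ge0$. For $|z_1|=\dots=|z_k|=1$, Wiener's inequality applied to $\zeta\mapsto\psi(\zeta z)/\zeta$ gives
$$
|\psi_l(z)|\le2\big(1-\operatorname{Re}\psi_1(z)\big)=2\nu+\textstyle\sum_ip_i|z_i-1|^2,\qquad l\ge2. \tag{13}
$$
By homogeneity one can take $z_1=1$, so $|\psi_l|\le4\kappa$ on the closed polydisc. Hence $\psi(z)-\psi(z_1,0,\dots,0)=O(\kappa)$ for $\|z\|\le\frac12$, where also $|\psi|\le\frac12$.

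By Koebe's theorem and Schwarz's lemma, $|F_i^{-1}(x_i)|\le\frac12$ for $|x_i|\le\frac18$. Since $|F'|\le12$ on the half disc and $\varphi(x_1,0,\dots,0)=p_1x_1$, it follows that
$$
\varphi(x)=p_1x_1+O(\kappa)\quad\text{for scalar }\|x\|\le\tfrac18 . \tag{14}
$$

*Step 2: matrix-valued arguments.* It is shown next that $\varphi$ is well defined at all small matrix-valued $R$, with
$$
\varphi(R)=p_1R_1+O(\kappa). \tag{15}
$$
Lemma 1, part 3, gives well-definedness and $\varphi(R)=O(1)$. So only small $\kappa$ needs attention, and a diagonal similarity then gives $b_1=c_1=\sqrt{p_1}$. Eliminating the indices $2,\dots,k$ yields
$$
\varphi(R)=g_{00}+g_{01}R_1(I-g_{11}R_1)^{-1}g_{10}, \tag{16}
$$
where, with $\mathcal I:=\{2,\dots,k\}$ and $R':=\bigoplus_{i\in\mathcal I}R_i$,
$$
\begin{bmatrix}g_{00}&g_{01}\\ g_{10}&g_{11}\end{bmatrix}
=\begin{bmatrix}0&c_1\\ b_1&0\end{bmatrix}
+\begin{bmatrix}c_{\mathcal I}^\top\\ A[1,\mathcal I]\end{bmatrix}R'\big(I-A[\mathcal I,\mathcal I]R'\big)^{-1}\begin{bmatrix}b_{\mathcal I}&A[\mathcal I,1]\end{bmatrix}.
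$$
For scalar arguments of modulus at most $\frac18$, Cauchy's estimates in $x_1$ turn (14) into
$$
g_{00}=O(\kappa),\qquad g_{01}g_{10}=p_1+O(\kappa),\qquad g_{11}=O(\kappa).
$$
Each partial derivative $\partial$ of the displayed $2\times2$ matrix has rank at most one. Thus $\partial g_{01}\,\partial g_{10}=\partial g_{00}\,\partial g_{11}$. On the polydisc of radius $\frac1{16}$, the logarithmic derivatives $\partial g_{01}/g_{01}$ and $\partial g_{10}/g_{10}$ therefore have sum $O(\kappa)$ and product $O(\kappa^2)$. So each of them is $O(\kappa)$.

Consequently, all four entries differ from their values at $0$ by $O(\kappa)$ on this polydisc. Lemma 1, part 3, extends these four estimates to small matrix-valued $R'$. Substitution in (16) proves (15).

*Step 3: expansion.* Since $\varphi(0)=0$, Schwarz's lemma gives $\varphi(R)=O(\|R\|)$. Hence
$$
\Psi(Z):=M_{-\alpha}\Big(\varphi\big(\textstyle\bigoplus_iM_{\alpha_i}(Z_i)\big)\Big)=c^\top Z(I-\tilde AZ)^{-1}b
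$$
is defined for small $Z$, where $\tilde A:=A+\bigoplus_i\alpha_i-\alpha bc^\top$. The goal is $\|\Psi(Z)\|\le T$.

Put $a_{ij}:=c_i\tilde A_{ij}b_j$. Each $F_i$ agrees with $M_{\alpha_i}$ to second order, and $F$ with $M_\alpha$. So $\psi_2(z)=\sum_{i,j}a_{ij}z_iz_j$, and in particular $a_{11}=O(\kappa)$. Now
$$
M_{-\alpha}\big(p_1M_{\alpha_1}(Z_1)\big)=p_1Z_1+a_{11}Z_1^2\big(I-(\alpha_1-\alpha p_1)Z_1\big)^{-1}.
$$
Together with (15), this gives
$$
\Psi(Z)=p_1Z_1+O(\kappa)\quad\text{for all small }Z. \tag{17}
$$
Cauchy's estimates for $\zeta\mapsto\Psi(\zeta Z)-p_1\zeta Z_1$ then yield, for small $T$,
$$
\Psi(Z)=\textstyle\sum_ip_iZ_i+\sum_{i,j}a_{ij}Z_iZ_j+O(\kappa T^3). \tag{18}
$$

*Step 4: quadratic coefficients.* The claim is that
$$
|a_{ij}|^2=O\big(\kappa\min(q_i,q_j)\big). \tag{19}
$$
Let $Q_{ij}$ be the coefficient of the monomial $z_iz_j$ in $\psi_2$. It is first shown that $Q_{ij}=O(\sqrt{\kappa q_j})$. Since $Q_{ij}=O(\kappa)$ and $q_1\ge1/d$, this is clear if $j=1$ or $\kappa=0$.

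Otherwise $q_j\le\kappa$. Let $0<\epsilon\le1$. In (13), take $z_1=1$, let $z_j$ range over the unit circle, and take every other $z_i$ in $\{1,e^{\jmath\epsilon}\}$. The coefficients $Q_{jj}$ and $\sum_{i\ne j}Q_{ij}z_i$ of the resulting polynomial in $z_j$ are then $O(q_j+\kappa\epsilon^2)$. Varying one $z_i$ at a time gives $Q_{ij}=O(q_j/\epsilon+\kappa\epsilon)$ for $i\ne1$, and hence also for $i=1$. Now choose $\epsilon^2=q_j/\kappa$, or let $\epsilon\to0$ if $q_j=0$.

This proves (19) for $i=j$, and the same bound for $a_{ij}+a_{ji}$ when $i\ne j$. Next, $a_{ij}a_{ji}=p_j\,c_i\tilde A_{ij}\tilde A_{ji}b_i$ is $p_j$ times the coefficient of the word $Z_iZ_jZ_i$ in $\Psi$. That coefficient is $O(\kappa)$. To see this, evaluate the $(1,4)$ entry of (17) at a fixed small multiple of the tuple
$$
Z_i=e_1e_2^\top+e_3e_4^\top,\qquad Z_j=e_2e_3^\top,
$$
with the other matrices zero. By symmetry, $a_{ij}a_{ji}=O(\kappa\min(p_i,p_j))$. The bounds on the sum and the product imply (19).

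*Step 5: case (a).* Choose unit vectors $x,y$ with $\langle\Psi(Z)x,y\rangle=\|\Psi(Z)\|$. Define
$$
r_i:=T-\operatorname{Re}\langle Z_ix,y\rangle\in[T-\|Z_i\|,\,2T],\qquad J:=\nu T+\textstyle\sum_ip_ir_i .
$$
Then $q_ir_i\le2J$, and
$$
\|Z_ix-Ty\|^2\le2Tr_i,\qquad\|Z_i^*y-Tx\|^2\le2Tr_i . \tag{20}
$$
The linear part of (18) contributes $T-J$ to $\operatorname{Re}\langle\Psi(Z)x,y\rangle$. By (19) and (20), the quadratic part satisfies
$$
\textstyle\sum_{i,j}a_{ij}\langle Z_jx,Z_i^*y\rangle=T^2\psi_2(1,\dots,1)\langle y,x\rangle+O\big(T\sqrt{\kappa TJ}\big).
$$
The first term has modulus at most $2\nu T^2\le2TJ$, by (13). The second is at most $J/4+O(\kappa T^3)$. For small $T$, therefore,
$$
\|\Psi(Z)\|\le T-J/2+O(\kappa T^3). \tag{21}
$$
In case (a), with exceptional index $i_0$, one has $J\ge(1-p_{i_0})\Lambda T^3\ge\kappa\Lambda T^3$. So (21) gives $\|\Psi(Z)\|\le T$ once $\Lambda$ is large enough.

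*Step 6: case (b).* If $p_2\le\nu$, then $\kappa T\le2J$, and (21) suffices for small $T$.

Otherwise, normalize $b=c=(\sqrt{p_1},\sqrt{p_2})$. By (b), the matrix $\tilde A$ is symmetric. Since $q_i\le2p_i$ and $\kappa\le2p_2$, the bound (19) gives $\tilde A=O(1)$. Also,
$$
\psi_2(1,z)=\psi_2(1,1)+2(a_{21}+a_{22})(z-1)+a_{22}(z-1)^2 .
$$
Apply (13) with $|z|=1$ and $|z-1|^2=\nu/p_2$, or let $z\to1$ if $\nu=0$. This gives $a_{21}+a_{22}=O(\sqrt{\nu p_2})$. Since $|\psi_2(1,1)|\le2\nu$, the same bound holds for $a_{11}+a_{12}$. Hence $\tilde Ab=O(\sqrt\nu)$. By symmetry, $\tilde A^*b=O(\sqrt\nu)$ as well.

Let $U:=(b_iZ_ix)_i$ and $V:=(b_iZ_i^*y)_i$. By (20),
$$
U=Tb\otimes y+O(\sqrt{TJ}),\qquad V=Tb\otimes x+O(\sqrt{TJ}).
$$
Because $\nu T\le J$, both $\tilde AU$ and $\tilde A^*V$ are $O(\sqrt{TJ})$, and
$$
\langle\tilde AU,V\rangle=T^2\psi_2(1,1)\langle y,x\rangle+O(TJ)=O(TJ).
$$
The terms of degree two and higher in $\langle\Psi(Z)x,y\rangle$ add up to
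$$
\langle\tilde AU,V\rangle+\big\langle Z(I-\tilde AZ)^{-1}\tilde AU,\tilde A^*V\big\rangle=O(TJ).
$$
Thus $\|\Psi(Z)\|\le T-J+O(TJ)\le T$ for small $T$. ∎
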